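# Optimum Path Packing on Wheels: The Price of Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a wheel with $n$ spokes and $k\ge2$ pairs of terminals, all distinct and on the outer cycle. For pairs in consecutive order, Grötschel, Martin and Weismantel described the path packing polytope by inequalities with coefficients at most 2, obtained from cut inequalities in two rounds of Chvátal–Gomory rounding. We show that a description of this kind exists whenever no two pairs cross, and that a few crossings per pair can destroy it. There are instances in which each pair crosses exactly one other pair and a facet has the coefficients $1,2,4,\dots,2^{k/2}$. There are also instances in which each pair crosses a bounded number of others and every relaxation with integral coefficients of subexponential size needs $\Omega(n^2)$ rounds to reach the polytope. Yet, for nonnegative lengths, a shortest path packing can be found in strongly polynomial time for every arrangement of the pairs.

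## 1 Introduction

Explicit linear descriptions are rare for problems of packing paths. Grötschel, Martin and Weismantel [7] found one for wheels whose terminal pairs follow each other along the outer cycle. Trivial and cut inequalities suffice if the number of pairs is even. Otherwise one adds the windmill inequalities, which have coefficients 0, 1 and 2 and are derived in two rounding steps. The final remarks of [7] ask whether crossing pairs can be admitted, and which arrangements of the pairs allow explicit descriptions. We study these questions for wheels.

The algorithmic result extends easily to all arrangements (Section 2). The polyhedral result extends to all noncrossing arrangements, however deeply nested, and the relevant parity becomes that of the number of innermost pairs (Section 3).

Our main results show that it does not extend to crossing pairs. Two crossing pairs already produce a facet with coefficients 1, 2 and 3, and one crossing per pair produces exponentially large coefficients (Section 4). With a bounded number of crossings per pair, the number of rounding steps can rise from 2 to $\Omega(n^2)$ (Section 5). This holds for every initial system whose coefficients are integers of absolute value at most $2^{\varepsilon n}$, for a fixed $\varepsilon>0$. So the bound survives the addition of any further classes of inequalities with small coefficients.

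The closest earlier work is [7]. It replaced a report [6] whose title and abstract speak of noncrossing pairs. We have seen only the abstract of [6]. Since [7] does not cover nested pairs, we prove that case in full. For node disjoint paths with consecutive pairs on one face of a planar graph, a polynomial time algorithm is given in [1].

For relaxations of combinatorial problems, Chvátal, Cook and Hartmann [2] proved lower bounds on the Chvátal rank that are at most linear in the dimension $d$. Rothvoß and Sanità [8] obtained rank $\Omega(d^2)$ for a specially built relaxation of a knapsack polytope. We borrow their strategy, which is to use a facet normal that short integral vectors approximate badly. What is new here is a way to realize such normals on a wheel, so that the bound applies to all small-coefficient relaxations of a polynomially solvable routing problem. The quadratic order is best possible, since Del Pia [3], improving the bound $O(d^2\log d)$ of [5], showed that polytopes in $[0,1]^d$ have rank $O(d^2)$.

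## 2 A Polynomial Time Algorithm for Arbitrary Pairs

The *wheel* $W=(V,E)$ has a center $z$, a cycle on the nodes $1,\dots,n$ in clockwise order, called the *rim*, and the *spokes* $zv$. An *interval* is the node set of a path on the rim. We write $\delta(U)$ for the set of edges with exactly one end in $U$, and $x(F)=\sum_{e\in F}x_e$.

Let $\mathcal T$ be a list of $k\ge 2$ disjoint pairs of rim nodes, and let $T$ be the set of these $2k$ *terminals*. The two rim paths joining a pair are its *arcs*. Two pairs *cross* if their members alternate along the rim. As in [7], a *path packing* is an edge set that contains edge disjoint paths joining the pairs, and $\mathrm{PP}=\mathrm{PP}(W,\mathcal T)$ is the convex hull of the incidence vectors $\chi^P$ of path packings. A *root* of a valid inequality is a path packing that satisfies it with equality.

The *Chvátal closure* $Q'$ of a polytope $Q\subseteq[0,1]^E$ is defined by the inequalities $a^Tx\ge\lceil\min_{x'\in Q}a^Tx'\rceil$, $a\in\mathbb Z^E$. Its $r$-th iterate is $Q^{(r)}$. The *rank* of $Q$ is the least $r$ for which $Q^{(r)}$ is the integer hull of $Q$.

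The following is a routine use of dynamic programming.

**Proposition 2.1** *For nonnegative edge lengths and any list $\mathcal T$, a shortest path packing can be found with $O(nk^3)$ arithmetic operations.*

**Proof.** Label the edges with $0,\dots,k$. Require, for every rim node $v$ and every $i\ge1$, that the number of edges at $v$ with label $i$ is odd exactly if $v$ belongs to pair $i$. The edges with label $i$ then have the two terminals of pair $i$ as their only odd nodes, so they contain a path joining them. Conversely, edge disjoint paths give such a labelling.

The labels of the two rim edges at $v$ leave at most one choice for the spoke. So we fix the label of $[n,1]$ in all $k+1$ ways and sweep around the rim, keeping a cheapest partial labelling for each label of the current rim edge. ∎

## 3 A Complete Description in the Noncrossing Case

In this section no two pairs cross. A pair is an *ear* if one of its arcs, the *ear arc*, has no terminal as an inner node. Every arc of a pair contains an ear arc, so the number $q$ of ears is at least 2. Consecutive order is the case $q=k$.

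Besides the *trivial inequalities* $0\le x_e\le1$, we use the obviously valid *cut inequalities*
$$x(\delta(U))\ge|U\cap T|\qquad\text{for all intervals $U$ that contain no pair.}$$

**Definition 3.1** *Let $U_1,\dots,U_s$ be disjoint intervals, none containing a pair. Let $H$ be a set of rim nodes of odd cardinality, and suppose that $T\cup H\subseteq\bigcup_jU_j$. Put $\pi_H(x)=\sum_{v\notin H}x_{zv}+\sum_{v\in H}(1-x_{zv})$. The* generalized windmill inequality *is*
$$\sum_{j=1}^s x(\delta(U_j))+\pi_H(x)\ge2k+1 .$$

Its coefficients are 0, 1 and 2. For consecutive pairs and odd $k$, the windmill inequalities of [7] arise when each $U_j$ contains two terminals and one node of $H$. The next proof follows Lemma 3.2 of [7].

**Lemma 3.2** *The generalized windmill inequalities hold on the second Chvátal closure of the polytope given by the trivial and cut inequalities.*

**Proof.** Let $F^+$ and $F^-$ be the sets of rim edges leaving the intervals clockwise and counterclockwise. Let $S_1$ consist of the spokes at $\bigcup_jU_j\setminus H$, and $S_0$ of those at nodes outside $\bigcup_j U_j$. With the integer $\rho=(2k+1-|H|)/2$, the inequality reads
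$$x(F^+)+x(F^-)+2x(S_1)+x(S_0)\ge2\rho .$$
The cut inequalities of the $U_j$ and the bounds $x_{zv}\le1$, $v\in H$, give
$$x(F^+)+x(F^-)+x(S_1)\ge2\rho-1.\tag{1}$$
Extend all intervals in the same direction until they partition the rim. The same computation gives $2x(F^\pm)+x(S_0\cup S_1)\ge2\rho-1$. One rounding step yields $x(F^\pm)+x(S_0\cup S_1)\ge\rho$. Add these two inequalities, (1) and $x(S_1)\ge0$, divide by 2 and round. ∎

Let the ear arcs run clockwise from $l_i$ to $r_i$, $i=1,\dots,q$, in this order, and number the rim so that $l_1=n$. The $i$-th *span* is the interval from $r_i$ to $l_{i+1}$, where $l_{q+1}=l_1$. The spans are disjoint and cover $T$. Each has two different terminals as its ends, and none contains a pair.

Set $b_v=(-1)^i$ for the terminals of the $i$-th span, $b_v=0$ for nonterminals, and $\omega=(-1)^q$. For $f\in\mathbb R^n$ put
$$f_0=\omega f_n,\qquad g_v=b_v+f_{v-1}-f_v .$$
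Let $\psi(f)\in\mathbb R^E$ have the entry $f_v$ on $[v,v+1]$ and $g_v$ on $zv$. This is a flow with supplies $b$ whose sign is multiplied by $\omega$ at one place, that is, a bidirected flow in the sense of [4]. Absolute values of vectors are taken componentwise.

**Lemma 3.3** *An edge set $P$ is a path packing if and only if $|\psi(f)|\le\chi^P$ for some $f\in\mathbb Z^n$.*

**Proof.** Call a family of edge disjoint paths a *linkage* if every terminal is an end of exactly one path, and every path is of one of two kinds. It either joins a terminal to $z$, or it is a rim path between two terminals that contains an ear arc.

Let $t_1,\dots,t_s$ be the terminals along a path of the second kind, with $\{t_i,t_{i+1}\}$ an ear. The paths of $t_2,\dots,t_{s-1}$ must be their spokes. Give the ear its arc. Send $t_j$ along the rim to the spoke of $t_{j+1}$ for $j<i$, and to the spoke of $t_{j-1}$ for $j>i+1$. Thus every linkage can be rearranged, on the same edges, so that all its paths of the second kind are ear arcs. In particular, its edges form a path packing.

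A path packing contains a linkage, obtained by splitting its paths at $z$. Rearrange it as above and send $b_t$ units from each terminal $t$ along its path. On every ear arc, including the one through $[n,1]$, the supplies at the two ends match. This gives $f$.

Conversely, let $f$ be given. At every rim node the numbers $f_{v-1},-f_v,-g_v,b_v$ lie in $\{0,\pm1\}$ and sum to zero. Match each $+1$ with a $-1$. Following these matchings from the terminals yields edge disjoint trails, each ending in $z$ or in another terminal. A trail between two terminals cannot stay inside one span, where all supplies have the same sign. Hence it contains an ear arc, and $P$ contains a linkage. ∎

**Theorem 3.4** *Suppose that no two pairs cross. If the number of ears is even, $\mathrm{PP}$ is described by the trivial and cut inequalities. If it is odd, $\mathrm{PP}$ is described by these and the generalized windmill inequalities. In both cases the polytope given by the trivial and cut inequalities has rank at most 2.*

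**Proof.** Let $x$ satisfy the system. Supersets of path packings are path packings, so it suffices to find, for every $c\ge0$, a path packing of length at most $c^Tx$. Let
$$\lambda=\min\{c^T|\psi(f)| : f\in\mathbb R^n,\ |\psi(f)|\le1\}.$$
For $y\in\mathbb R^n$ put $y_{n+1}=\omega y_1$. Let $\nabla y\in\mathbb R^E$ have the entry $y_v-y_{v+1}$ on $[v,v+1]$ and $y_v$ on $zv$. Then $\psi(f)^T\nabla y=b^Ty$, and linear programming duality gives
$$\lambda=\max_y\Big(b^Ty-\sum_e\max\{|\nabla y|_e-c_e,0\}\Big).\tag{2}$$
For optimal $f$ and $y$, each $\psi(f)_e$ minimizes $c_e|\xi|-\xi(\nabla y)_e$ over $\xi\in[-1,1]$.

*The cut bound.* Take an optimal $y$. On the $i$-th span, for every $i$, replace all entries with $(-1)^iy_v<0$ by zero. This raises $b^Ty$ by $|y_t|$ for every changed terminal $t$. The vector $|\nabla y|$ can grow only on the rim edge leaving a span at a changed end $t$, and by at most $|y_t|$ for each such end. So we may assume $b_ty_t\ge0$ for all $t\in T$.

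For $\theta>0$ let $\eta^\theta_v$ be the sign of $y_v$ if $|y_v|>\theta$, and zero otherwise. Then $y=\int_0^\infty\eta^\theta d\theta$ and $|\nabla y|=\int_0^\infty|\nabla\eta^\theta|\,d\theta$. Consider the graph on the support of $\eta^\theta$ formed by the rim edges on which $\nabla\eta^\theta$ vanishes, and let $\mathcal U^\theta$ be the family of node sets of its components. By the sign condition, no component contains an ear arc. Hence each member of $\mathcal U^\theta$ is an interval whose terminals lie in one span, and
$$|\nabla\eta^\theta|^Tx-b^T\eta^\theta=\sum_{U\in\mathcal U^\theta}\big(x(\delta(U))-|U\cap T|\big)\ge0.\tag{3}$$
Integration gives $|\nabla y|^Tx\ge b^Ty$. With (2) and $0\le x\le1$ we get $c^Tx\ge\lambda$. If some optimal $f$ is integral, Lemma 3.3 finishes the proof.

*The fractional case.* The objective is linear wherever the signs of $\psi(f)$ are fixed. So some optimal $f$ is determined by $n$ independent equations, each setting an $f_v$ or a $g_v$ to an integer. If the equation for some $g_v$ is missing, the others link the variables into chains. Every chain needs an equation for an $f_v$, and $f$ is integral.

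We may therefore assume that the equations are those for $g_1,\dots,g_n$. Their independence forces $q$ to be odd, and $\sum_vg_v=\sum_vb_v-2f_n$. If $f$ is not integral, all $f_v$ equal $\pm\frac12$, and $H=\{v:g_v\ne0\}$ has odd cardinality. The optimality conditions become
$$y_v-y_{v+1}=2f_vc_{[v,v+1]},\qquad |y_v|\le c_{zv}\ \ (v\notin H),\qquad g_vy_v\ge c_{zv}\ \ (v\in H).$$

Let $\tau=\min_v\big||y_v|-c_{zv}\big|$ be attained at $u$. Change $g_u$ to 0 if $u\in H$, and otherwise to the sign of $y_u$ (to 1 if $y_u=0$). If the change is $s=\pm1$, it is achieved by adding $s/2$ to $f_v$ for $1\le v<u$ and $-s/2$ for $v\ge u$. Every $f_v$ becomes $0$ or $2f_v$. Among the terms $c_e|\psi_e|-\psi_e(\nabla y)_e$, only that of $zu$ changes, and it grows by $\tau$. So there is a path packing of length $\lambda+\tau$.

We claim that $|y_v|\ge\tau$ on $T\cup H$. This is clear on $H$. Let $t\in T\setminus H$ and, by symmetry, $b_t=1$. Then $f_{t-1}=-\frac12$ and $f_t=\frac12$. The span of $t$ contains another terminal, say clockwise from $t$. Let $v$ be the first node in that direction with $b_v\ne0$ or $g_v\ne0$. We have $f=\frac12$ on the edges from $t$ to $v$. Hence $g_v\ge b_v\ge0$, which forces $g_v=1$, and $y_t\ge y_v\ge\tau$.

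For $\theta<\tau$, the family $\mathcal U^\theta$ and the set $H$ thus define a generalized windmill inequality. It says that the left side of (3) is at least $1-\pi_H(x)$. Integrating, we obtain
$$\begin{aligned}c^Tx-\lambda&=|\nabla y|^Tx-b^Ty+\sum_{v\notin H}(c_{zv}-|y_v|)x_{zv}+\sum_{v\in H}(|y_v|-c_{zv})(1-x_{zv})\\&\ge\tau(1-\pi_H(x))+\tau\pi_H(x)=\tau .\end{aligned}$$
This proves the description. The bound on the rank follows from Lemma 3.2. ∎

## 4 Facets with Large Coefficients

From now on pairs may cross. We take $n=4k$ and write the rim as
$$w_0,t_1,w_1,t_2,\dots,t_{2k},w_{2k}=w_0,$$
with terminals $t_i$ and *gap nodes* $w_i$. Every set $E\setminus\{e\}$ is a path packing, so $\mathrm{PP}$ has full dimension. By *the arc* $I_p$ of a pair $p$ we mean the one that avoids $w_0$. Its set of inner nodes is $I_p^\circ$.

A *design* consists of a list $\mathcal T$, a set $H$ of gap nodes called *free*, a set of terminals called *springs*, and a set of pairs called *tight*. We require the following.

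- No terminal is adjacent to two free nodes, no spring to a free node, and no gap node to two springs.
- Every free node lies on the arc of a tight pair.

**Definition 4.1** *A* profile *$(y,\sigma)$ assigns real numbers $y_v$ and $\sigma_v$ to the rim nodes, with $y_{w_0}=0$ and with $\sigma_v=0$ unless $v$ is a spring. We call $y_v$ the* height *of $v$. Define $c=c(y,\sigma)\in\mathbb R^E$, for terminals $t$ and gap nodes $w$, by*
$$c_{tw}=y_t-y_w,\qquad c_{zt}=y_t+\sigma_t,\qquad c_{zw}=\begin{cases}0,&w\in H,\\ y_w,&w\notin H.\end{cases}$$
*Put $\gamma(y)=y(T)-y(H)$. The* excess *of a pair $p=\{l,r\}$ is*
$$\operatorname{ex}(p)=c(I_p)+\sigma(I_p^\circ)+y(H\cap I_p^\circ)-y_l-y_r .$$
*The profile is* proper *if $y$, $\sigma$, $c$ and all excesses are nonnegative and the tight pairs have excess zero.*

**Lemma 4.2** *For a proper profile, $c(y,\sigma)^Tx\ge\gamma(y)$ is valid for $\mathrm{PP}$.*

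**Proof.** Take edge disjoint paths joining the pairs, and split those through $z$ at $z$. A path from a terminal $t$ to $z$ costs at least $y_t$, unless it ends with the spoke of a free node $h$. In that case it costs at least $y_t-y_h$. A rim path from $l$ to $r$ through $w_0$ costs at least $y_l+y_r$.

If a pair $p$ uses $I_p$, every terminal $t\in I_p^\circ$ uses its own spoke, at cost $y_t+\sigma_t$, and the spokes at $H\cap I_p^\circ$ are unused. The total cost is therefore at least $\gamma(y)$ plus the excesses of the pairs that use their arcs. ∎

Fix a proper profile $(y^*,\sigma^*)$ with $c^*=c(y^*,\sigma^*)\ne0$. Let $\gamma^*=\gamma(y^*)$ and $Z=\{e:c^*_e=0\}$. The rim edges in $Z$ are called *flat*. The *defect* of an arbitrary profile is
$$\operatorname{def}(y,\sigma)=\sum_{tw\text{ flat}}|y_t-y_w|+\sum_{p\text{ tight}}|\operatorname{ex}(p)| .$$

We now describe a family of roots. In a *scheme*, some tight pairs use their arcs. Every other terminal $t_i$ goes to $z$ by its own spoke (*down*), through $w_{i-1}$ (*left*) or through $w_i$ (*right*). We require that

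- these paths are edge disjoint,
- the spoke of every free node outside the used arcs is used, and
- a spring goes down only if it lies inside a used arc.

For every profile, the count in Lemma 4.2 is exact on a scheme $R$:
$$c(y,\sigma)(R)=\gamma(y)+\sum_{p\text{ uses its arc}}\operatorname{ex}(p).\tag{4}$$
So all schemes are roots of $c^{*T}x\ge\gamma^*$.

In the *base scheme* $R_0$, the terminal $t_i$ goes right if it is a spring or $w_i$ is free, and down otherwise. Let $L$ be three more than the largest number of terminals on the arc of a tight pair. A scheme is *local* if some *window* of at most $L$ cyclically consecutive terminals contains all terminals that lie on a used arc or are routed differently from $R_0$. For $a\in\mathbb R^E$ put
$$\Delta(a)=\sum_{R\text{ local}}|a(R)-a(R_0)| .$$

**Lemma 4.3** *For every $a\in\mathbb R^E$ that vanishes on $Z$ there is a profile $(y,\sigma)$ with*
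$$\|a-c(y,\sigma)\|_1+\operatorname{def}(y,\sigma)=O(\Delta(a)),$$
*where the constant depends only on $L$. The entries of the profile are $O(\|a\|_\infty)$, and they are integers if $a$ is integral.*

**Proof.** The conditions on a design provide four kinds of comparisons between local schemes.

1. Let $t_i$ be a terminal other than a spring, with a neighbor $w\notin H$ on the rim. We compare $t_i$ going down with $t_i$ going through $w$. If $w=w_i$, the other terminals stay as in $R_0$. If $w=w_{i-1}$, then in both schemes $t_{i-1}$ goes left if it is a spring, and $t_{i+1}$ goes left if $w_i$ is free.
2. For a spring $t_i$, we compare $R_0$ with the scheme in which $t_i$ goes left.
3. For a free node $w_i$, we compare $R_0$ with the scheme in which $t_i$ goes down and $t_{i+1}$ goes left.
4. For a tight pair $p=\{t_i,t_j\}$ with $i<j$, we compare $R_0$ with the scheme $R_p$ in which $p$ uses its arc, the terminals inside go down, and $t_{j+1}$ goes left if $w_j$ is free.

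Set $y_v=a_{zv}$ if $v$ is neither free nor a spring. Then $y_{w_0}=0$, since $zw_0\in Z$. For a spring $t_i$ set $y_{t_i}=a_{t_iw_i}+y_{w_i}$ and $\sigma_{t_i}=a_{zt_i}-y_{t_i}$. For a free node $w_i$ set $y_{w_i}=y_{t_i}-a_{t_iw_i}$.

The vector $r=a-c(y,\sigma)$ vanishes on all spokes and on the rim edges just used. Any other edge $e$ lies in the symmetric difference of two schemes $R,R'$ of a comparison of kind 1, 2 or 3, and $r$ vanishes on the rest of that symmetric difference. By (4), $|r_e|=|a(R)-a(R')|$. Each local scheme other than $R_0$ serves boundedly many edges, so $\|r\|_1=O(\Delta(a))$.

On a flat edge, $|y_t-y_w|=|r_{tw}|$. For a tight pair, (4) gives $\operatorname{ex}(p)=(a-r)(R_p)-(a-r)(R_0)$. Each edge lies in the symmetric difference of $R_p$ and $R_0$ for boundedly many $p$. Summing proves the bound on the defect. ∎

**Lemma 4.4** *If every profile of defect zero is a multiple of $(y^*,\sigma^*)$, then $c^{*T}x\ge\gamma^*$ defines a facet of $\mathrm{PP}$.*

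**Proof.** Let $a^Tx$ be constant on the roots. Every edge lies in the symmetric difference of one of the comparisons above; for the spoke of a free node, use kind 4. So every $e\in Z$ is missed by some root. Adding $e$ gives another root, whence $a_e=0$. Moreover $\Delta(a)=0$. By Lemma 4.3, $a=c(y,\sigma)$ for a profile of defect zero, so $a$ is a multiple of $c^*$. ∎

**Theorem 4.5** *For every $m\ge1$ there is an instance with $8m$ spokes and $k=2m$ pairs, each crossing exactly one other pair, such that a facet-defining inequality of $\mathrm{PP}$ has all of $1,2,4,\dots,2^m$ among its coefficients.*

**Proof.** For $j=1,\dots,m$ take the tight pairs $\{t_{4j-3},t_{4j-1}\}$ and $\{t_{4j-2},t_{4j}\}$, the free node $w_{4j-3}$ and the spring $t_{4j-1}$. Deleting $w_0$ and the edges $t_{4j-2}w_{4j-2}$ splits the rim into $m+1$ paths. Consider a profile with constant heights $Y_0,\dots,Y_m$ on these paths. The two pairs with index $j$ have the excesses
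$$Y_{j-1}-2Y_j\qquad\text{and}\qquad\sigma_{t_{4j-1}}-2Y_j .$$
Hence $Y_j=2^{m-j}$ and $\sigma_{t_{4j-1}}=2Y_j$ define a proper profile, and every profile of defect zero is a multiple of it. Lemma 4.4 applies, and each $Y_j$ is the coefficient of a spoke. ∎

For $m=1$, read clockwise from $w_0$, the rim edges have the coefficients $2,0,0,1,0,0,0,1$ and the spokes have $0,2,0,2,1,3,1,1$. The right hand side is 4. Thus a single crossing already requires a coefficient larger than 2.

## 5 A Quadratic Lower Bound on the Chvátal Rank

**Theorem 5.1** *There are constants $\varepsilon>0$ and $C$ such that, for infinitely many $n$, there is a list $\mathcal T$ on the wheel with $n$ spokes with the following properties.*

*(a) Every pair crosses at most $C$ other pairs.*

*(b) Let $Q$ be any polytope with $\mathrm{PP}\subseteq Q\subseteq[0,1]^E$ that is defined by inequalities $a^Tx\ge\alpha$ with $a\in\mathbb Z^E$ and $\|a\|_\infty\le2^{\varepsilon n}$. Then $Q^{(r)}\ne\mathrm{PP}$ for all $r\le\varepsilon n^2$.*

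We first build facets that record a computation on a queue. We then choose a computation that small integers cannot imitate without many errors. Finally we show that a box around a point of the facet shrinks slowly under rounding. All constants in this section are absolute.

A *program* is a sequence of steps acting on a queue of positive numbers, which is empty at the start and at the end. The following table lists the four kinds of steps. Here $Y$ is the sum of the queue before the step. Each step contributes a *segment* to the rim, with the heights $y^*$ in parentheses. Openers and closers are terminals.

| Step | Effect on the queue | Segment |
|---|---|---|
| $\mathsf A$ | append a number $\xi$ | gap $(Y)$, opener $(Y+\xi)$ |
| $\mathsf D$ | delete the first entry $\xi$ | gap $(Y-\xi)$, closer $(Y-\xi)$ |
| $\mathsf M$ | move the first entry $\xi$ to the end | gap, spring with $\sigma^*=2\xi$, gap, closer, gap, opener (all $Y$) |
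| $\mathsf B$ | as $\mathsf M$, but allowed only if $2\xi=Y$ | free gap, closer, gap, opener (all $Y$) |

Concatenate the segments, the first gap node being $w_0$. We regard $\mathsf M$ and $\mathsf B$ as removing one entry and creating a new one. Each entry gives a tight pair, formed by the opener of the step that creates it and the closer of the step that removes it. After the last segment, add a gap node and a terminal, both of height 0, for every spring. Pair these terminals with the springs in reverse order, so that the new pairs are nested.

The result is a design. All rim edges are flat, except the one entering the opener of a step $\mathsf A$ and the one entering the gap node of a step $\mathsf D$.

Our queues never have more than four entries. So every entry stays for boundedly many steps, and $L$ is bounded. A tight pair therefore crosses boundedly many pairs. The pair of a spring crosses only those tight pairs whose arcs contain the spring. This gives (a).

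Let $(y,\sigma)$ be any profile. Let $Y_s$ be the height of the last terminal of segment $s$, with $Y_0=0$. If step $s$ removes the entry $j$, define the *reading* of $j$ by
$$X_j=\begin{cases}Y_{s-1}-Y_s&\text{for }\mathsf D,\\ \sigma_t/2&\text{for }\mathsf M\text{ with spring }t,\\ Y_s/2&\text{for }\mathsf B.\end{cases}$$
For $(y^*,\sigma^*)$ the readings are the true values of the entries. The *rules* of the program are the following linear equations in the readings. At every step $\mathsf M$ or $\mathsf B$, the new entry equals the removed one. At every step $\mathsf B$, the first entry equals the sum of the others.

**Lemma 5.2** *The profile $(y^*,\sigma^*)$ is proper. For every profile, the absolute errors in the rules sum to $O(\operatorname{def}(y,\sigma))$, and all entries of the profile are $O(\max_j|X_j|+\operatorname{def}(y,\sigma))$.*

**Proof.** Let $\varphi_s$ be the sum of $|y_t-y_w|$ over the flat edges in or entering segment $s$. Let $o_s$ be the reading of the entry removed in step $s$, with $o_s=0$ for $\mathsf A$. Let $\mu_s$ be the sum of the readings in the queue after step $s$, minus $Y_s$.

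Consider the tight pair $p$ of an entry created in step $s$ and removed in step $s'$. Inspection of the four cases shows that each segment $u$ with $s<u\le s'$, together with the edge entering it, contributes
$$Y_u-Y_{u-1}+2o_u+O(\varphi_u)$$
to $c(I_p)+\sigma(I_p^\circ)+y(H\cap I_p^\circ)$. The ends of $p$ have the heights $Y_s$ and $Y_{s'}+O(\varphi_{s'})$. The steps $s+1,\dots,s'$ remove exactly the entries present after step $s$. Hence
$$\operatorname{ex}(p)=2\mu_s+O(\varphi_{s+1}+\dots+\varphi_{s'}).\tag{5}$$

For $(y^*,\sigma^*)$ all $\mu_s$ and $\varphi_s$ vanish, so the tight pairs have excess zero. Any other pair $p=\{l,r\}$ has an end of height 0, so $c^*(I_p)\ge y^*_l+y^*_r$. Thus this profile is proper.

For a general profile, (5) controls $\mu_s$ at every step that creates an entry. At a step $\mathsf D$ we have $\mu_s=\mu_{s-1}$, and at most four such steps are consecutive. Therefore $\sum_s|\mu_s|=O(\operatorname{def}(y,\sigma))$.

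At a step $\mathsf M$ or $\mathsf B$, the new and the removed reading differ by $\mu_s-\mu_{s-1}+O(\varphi_s)$. At a step $\mathsf B$, the sum of the readings before the step exceeds twice the first one by $\mu_{s-1}+O(\varphi_s)$. This bounds the errors.

Finally, $|Y_s|\le4\max_j|X_j|+|\mu_s|$, every height differs from some $Y_s$ by at most the defect, and $\sigma_t$ is twice a reading for every spring $t$. ∎

We use two subprograms, both acting on a queue $(\xi,\beta)$ with $\xi>\beta$. The subprogram $\mathrm{Sub}$ is
$$(\xi,\beta)\xrightarrow{\mathsf{A}}(\xi,\beta,\xi-\beta)\xrightarrow{\mathsf{BMM}}(\xi,\beta,\xi-\beta)\xrightarrow{\mathsf{DM}}(\xi-\beta,\beta),$$
and $\mathrm{Dbl}$ is
$$(\xi,\beta)\xrightarrow{\mathsf{AB}}(\beta,\xi-\beta,\xi)\xrightarrow{\mathsf{AMMM}}(2\xi,\beta,\xi-\beta,\xi)\xrightarrow{\mathsf{BMDD}}(2\xi,\beta).$$
In both, the rule of the next step $\mathsf B$ determines each appended number. So the rules determine all entries from the two initial ones.

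For a word $d\in\{3,4\}^m$ consider the program
$$\mathsf{AA}\ \ (\mathrm{Dbl}^2\,\mathrm{Sub}^{d_1})\cdots(\mathrm{Dbl}^2\,\mathrm{Sub}^{d_m})\ \ \mathrm{Sub}\ \mathsf{BDD}.$$
Put $\beta^*=4^m$, $\xi_m^*=2\beta^*$ and $\xi^*_{i-1}=(\xi^*_i+d_i\beta^*)/4$. All $\xi_i^*$ exceed $\beta^*$. The first two steps append $\xi_0^*$ and $\beta^*$. After the $i$-th bracket the queue is $(\xi_i^*,\beta^*)$, and the last step $\mathsf B$ acts on $(\beta^*,\beta^*)$. So all steps are allowed. The wheel has $n=\Theta(m)$ spokes.

For numbers $\xi_i,\beta_i$, $0\le i\le m$, define the *error vector* $e\in\mathbb R^{2m+1}$ to have the components
$$\xi_i-4\xi_{i-1}+d_i\beta_{i-1}\quad\text{and}\quad\beta_i-\beta_{i-1}\quad(1\le i\le m),\qquad\xi_m-2\beta_m .$$
We have $|\beta_i|\le|\beta_0|+\|e\|_1$, and backward induction gives $|\xi_i|\le2|\beta_0|+3\|e\|_1$.

Given a profile, let $\xi_i$ and $\beta_i$ be twice the readings of the two entries present after the $i$-th bracket (after $\mathsf{AA}$ for $i=0$). They are integers if the profile is integral. Since the brackets have bounded length, Lemma 5.2 and the preceding bounds yield
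$$\|e\|_1=O(\operatorname{def}(y,\sigma)),\qquad\|(y,\sigma)\|_\infty=O(|\beta_0|+\operatorname{def}(y,\sigma)).\tag{6}$$
In particular, a profile of defect zero is determined by $\beta_0$. By Lemma 4.4, $c^{*T}x\ge\gamma^*$ defines a facet.

Call $d$ *weak* if there are integers $\xi_i,\beta_i$ with
$$\|e\|_1\le m/32,\qquad2\|e\|_1<|\beta_0|,\qquad|\xi_0|,|\beta_0|\le2^{m/4}.$$

**Lemma 5.3** *Only $O(2^{0.78m})$ of the $2^m$ words are weak.*

**Proof.** The triple $(\xi_0,\beta_0,e)$ determines all $\beta_i$, then $\xi_m$, and then the sum $\sum_id_i4^{m-i}\beta_{i-1}$. All $|\beta_i|$ lie strictly between $|\beta_0|/2$ and $3|\beta_0|/2$. Therefore
$$4^{m-i}|\beta_{i-1}|>\sum_{j>i}4^{m-j}|\beta_{j-1}|\qquad\text{for all }i,$$
and the sum determines $d$. So it suffices to count the triples.

There are $O(2^{m/2})$ choices of $(\xi_0,\beta_0)$. The number of choices of $e$ is at most
$$64^{m/32}\sum_{e\in\mathbb Z^{2m+1}}64^{-\|e\|_1}=64^{m/32}\left(\tfrac{65}{63}\right)^{2m+1}=O(2^{0.28m}).\qquad∎$$

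Let $m$ be large and fix a word that is not weak. For $a\in\mathbb R^E$, let $\bar a$ arise from $a$ by setting the entries on $Z$ to zero.

**Lemma 5.4** *There are an absolute constant $\kappa>0$ and a point $u\in\mathrm{PP}$, with $c^{*T}u=\gamma^*$ and $u_e=1$ for $e\in Z$, such that every $a\in\mathbb Z^E$ with $\|\bar a\|_1\le\kappa2^{m/4}$ satisfies*
$$a^Tu-\min_{x\in\mathrm{PP}}a^Tx\ \ge\ \kappa\min\{m,\ \|\bar a\|_1/m\}.$$

**Proof.** Assign a window to every local scheme. Each window belongs to boundedly many schemes. So the local schemes can be divided into a bounded number $K$ of classes such that, within a class, the windows are disjoint and not adjacent.

Each condition on a scheme concerns one used arc or at most two consecutive terminals. Hence the changes that any members $R$ of one class make to $R_0$ can be made simultaneously. The result is a scheme with incidence vector $\chi^{R_0}+\sum_R(\chi^R-\chi^{R_0})$.

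Choose a class uniformly at random, make each of its changes with probability $\frac12$, and add the edges of $Z$. Let $u$ be the expected incidence vector of this root. Within a class, making exactly the changes with $\bar a(R)<\bar a(R_0)$ gives a value of $a^Tx$ that lies below the conditional expectation by $\frac12\sum_R|\bar a(R)-\bar a(R_0)|$. Averaging over the classes gives
$$a^Tu-\min_{x\in\mathrm{PP}}a^Tx\ge\Delta(\bar a)/(2K).$$

Now take the integral profile that Lemma 4.3 assigns to $\bar a$. By (6), $\|e\|_1=O(\Delta(\bar a))$. Also $|\xi_0|$ and $|\beta_0|$ are $O(\|\bar a\|_1)$, and thus at most $2^{m/4}$ if $\kappa$ is small. As $d$ is not weak, one of two cases occurs.

- $\|e\|_1>m/32$. Then $\Delta(\bar a)=\Omega(m)$.
- $|\beta_0|\le2\|e\|_1$. By (6), all entries of the profile are $O(\Delta(\bar a))$. Lemma 4.3 then gives $\|\bar a\|_1=O(m\,\Delta(\bar a))$.

In both cases the claim holds for small $\kappa$. ∎

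**Proof of Theorem 5.1.** It remains to prove (b). Consider the boxes
$$\mathcal B(\rho)=\{x: x_e=1\text{ for }e\in Z,\ \ |x_e-u_e|\le\rho\text{ for }e\notin Z\}.$$
The minimum of $a^Tx$ on $\mathcal B(\rho)$ is $a^Tu-\rho\|\bar a\|_1$. So every box with $\rho>0$ contains a point that violates $c^{*T}x\ge\gamma^*$.

Let $2^{-m/5}\le\rho\le2^{-m/7}$. For large $m$ we have $\rho\le\kappa/m$ and $m/\rho\le2^{m/4}$. Lemma 5.4 therefore shows that
$$\min_{x\in\mathcal B(\rho)}a^Tx\ \ge\ \min_{x\in\mathrm{PP}}a^Tx\qquad\text{for all }a\in\mathbb Z^E\text{ with }\|\bar a\|_1\le\kappa m/\rho.\tag{7}$$

Let $Q\supseteq\mathrm{PP}$ be defined by inequalities with integral left hand sides $a$ satisfying $\|a\|_\infty\le2^{m/8}$. For large $m$ these have $\|\bar a\|_1\le2n\,2^{m/8}\le\kappa m2^{m/7}$. By (7), $\mathcal B(2^{-m/7})\subseteq Q$.

Suppose that $\mathcal B(\rho)\subseteq Q^{(r)}$, with $\rho$ in the above range, and put $\rho'=(1-\frac1{\kappa m})\rho$. We claim that $\mathcal B(\rho')\subseteq Q^{(r+1)}$. Let $a\in\mathbb Z^E$ and $\alpha=\lceil\min_{x\in Q^{(r)}}a^Tx\rceil$. The inequality $a^Tx\ge\alpha$ is valid for $\mathrm{PP}$. If $\|\bar a\|_1\le\kappa m/\rho$, it holds on $\mathcal B(\rho)$ by (7). Otherwise
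$$\alpha<a^Tu-\rho\|\bar a\|_1+1\le a^Tu-\rho'\|\bar a\|_1 ,$$
so it holds on $\mathcal B(\rho')$. This proves the claim.

For $r\le\kappa m^2/35$ we have
$$2^{-m/7}\left(1-\tfrac1{\kappa m}\right)^r\ge2^{-m/7}\,4^{-r/(\kappa m)}\ge2^{-m/5}.$$
Hence $\mathcal B(2^{-m/5})\subseteq Q^{(r)}$, and $Q^{(r)}\ne\mathrm{PP}$. Since $n=\Theta(m)$, the theorem follows. ∎

The theorem applies, for instance, to the polytope defined by *all* valid inequalities with coefficients in $\{0,\pm1,\pm2\}$. These include $x(F)\ge1$ for every edge set $F$ that meets all path packings, so the integer hull of this polytope is $\mathrm{PP}$. Without crossings it equals $\mathrm{PP}$, by Theorem 3.4. On the instances of Theorem 5.1 its rank is $\Theta(n^2)$, the upper bound being that of [3].

## Final Remarks

On wheels, crossings leave the optimization problem easy, but they can raise the Chvátal rank from 2 to the largest order possible in the unit cube. Several questions remain open.

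The instances of Theorem 4.5 are explicit. Those of Theorem 5.1 come from counting: almost every word $d$ works, but we do not name one. We have also not determined which of the inequalities in Theorem 3.4 define facets.

Both constructions use linearly many crossings in total. It would be interesting to know whether the facet coefficients are bounded by a function of the total number of crossings. By Theorem 4.5, such a function would have to grow at least exponentially.
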